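\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\proofend}{\hfill$\square$}
\newcommand{\e}{{\mathrm e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short derivation of the D-optimal designs\\ for complex Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex Ornstein-Uhlenbeck (OU) process is a basic model of damped rotation driven by noise. Baran, Sz\'ak-Kocsis and Stehl\'\i k showed that it admits D-optimal sampling designs both for a constant trend and for the pair of covariance parameters, and that these designs are equidistant.

We give a short, self-contained proof of their results. The whole information matrix is read off from the transition density, and the joint problem for the covariance parameters is reduced to one variable by the log-concavity of $x/\sinh x$. No matrix inversion, induction or numerical verification is needed. As a by-product, we show that at high frequencies equidistant designs are not optimal for estimating all parameters at once.
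\end{abstract}

\section{Introduction}

When a random process can be observed only at finitely many times, the choice of these times determines how well its parameters can be estimated. A set of observation times is called a design, and a design is D-optimal if it maximizes the determinant of the Fisher information matrix (FIM). For the real OU process this problem was studied by \citet{ks} and \citet{zba}. The complex OU process, familiar from Kolmogorov's model of the Chandler wobble \citep{aks}, was treated by \citet{bss}. They proved that D-optimal designs exist for the trend and for the pair of covariance parameters, and determined them. Our references to that paper follow its arXiv version.

The only earlier proof known to us is the original one. It inverts the $2n\times 2n$ covariance matrix of $n$ observations and evaluates traces of products of block matrices by induction on $n$. For the trend it classifies the infinitely many critical points of an oscillating function. For the covariance parameters it solves a system of $n-1$ stationarity equations, using the monotonicity of an auxiliary ratio, and then checks a Hessian with numerically evaluated coefficients. Later work on prediction \citep{sb} starts from the same block matrices.

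Here we prove the same theorems in full, with uniqueness of the optimal lags, and without these steps. The main new ingredient is the two-point inequality \eqref{key}, which bounds the determinant for the covariance parameters term by term. It rests only on $\sinh x>x$ and gives global optimality directly.

The other tools are known. The decomposition of Fisher information into conditional contributions is classical \citep[see e.g.][]{rlmb}. \citet{strey} used the corresponding factorization of the likelihood for equally spaced observations of a real OU process. Symmetrizing a product of two sums is the usual way of proving Chebyshev's sum inequality \citep{hlp}, and \citet{sb} used concavity to obtain equidistant designs under the additive entropy criterion. The auxiliary function $r$ of Section \ref{pf:trend} is taken from \citet{bss}. All proofs are collected in the Appendix.

\section{The complex Ornstein-Uhlenbeck model}

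Let
\begin{equation}\label{model}
Z(t)=mf(t)+Y(t),\qquad t\geq 0,
\end{equation}
where $m=m_1+im_2$ is the trend parameter, $f$ is a known complex valued function, and $Y$ is the stationary solution of
\[
{\mathrm d}Y(t)=-\gamma Y(t)\,{\mathrm d}t+\sigma\,{\mathrm d}{\mathcal W}(t),\qquad \gamma=\lambda-i\omega .
\]
Here $\lambda>0$ is the damping, $\omega\in{\mathbb R}$ is the frequency, and the real and imaginary parts of ${\mathcal W}$ are independent standard Brownian motions. As in \citet{bss}, the stationary variance is treated as known and normalized by $\sigma^2/(2\lambda)=1$.

Write ${\mathcal N}(\mu,v)$ for the law on ${\mathbb C}$ with density $(2\pi v)^{-1}\exp\big(-|z-\mu|^2/(2v)\big)$, whose real and imaginary parts are independent normal variables with variance $v$. Then $Y(t)\sim{\mathcal N}(0,1)$, so ${\mathsf E}Y(t)=0$ and ${\mathsf E}|Y(t)|^2=2$. For $d>0$, solving the equation gives
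\begin{equation}\label{step}
Y(t+d)-\e^{-\gamma d}Y(t)=\sigma\int_t^{t+d}\e^{-\gamma(t+d-u)}\,{\mathrm d}{\mathcal W}(u)\ \sim\ {\mathcal N}\big(0,1-\e^{-2\lambda d}\big),
\end{equation}
and this variable is independent of the process up to time $t$.

\section{D-optimal designs}

Fix $n\geq 2$. An admissible design consists of times $0\leq t_1<\ldots<t_n$, and its lags are $d_j:=t_{j+1}-t_j>0$. Sums over $j$ or $k$ run from $1$ to $n-1$. The following lemma covers both Lemma 3.1 and Theorem 3.4 of \citet{bss}.\footnote{After expansion, our $Q$ agrees with their formula (3.2) apart from the sign of the sine term. The difference arises because the off-diagonal blocks of the covariance matrix in their Appendix correspond to frequency $-\omega$. The sine term vanishes for a constant trend, so their theorems are unaffected.}

\begin{lem}\label{lem:fim}
In model \eqref{model}, the FIM of $Z(t_1),\ldots,Z(t_n)$ on $(m_1,m_2,\lambda,\omega)$ is $\diag(Q,Q,{\mathcal I}_\lambda,{\mathcal I}_\omega)$, where
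\[
Q=|f(t_1)|^2+\sum_j\frac{|f(t_{j+1})-\e^{-\gamma d_j}f(t_j)|^2}{1-\e^{-2\lambda d_j}},\qquad
{\mathcal I}_\lambda=\sum_j\varphi(d_j),\qquad {\mathcal I}_\omega=\sum_j\psi(d_j),
\]
with
\[
\psi(x):=\frac{2x^2}{\e^{2\lambda x}-1}=\frac{x^2\e^{-\lambda x}}{\sinh(\lambda x)},\qquad
\varphi(x):=\psi(x)\coth(\lambda x).
\]
\end{lem}

In the rest of this section the trend is constant, $f\equiv 1$. The FIM then depends on the design only through its lags, and
\begin{equation}\label{g}
Q=1+\sum_j g(d_j),\qquad g(x):=\frac{|1-\e^{-\gamma x}|^2}{1-\e^{-2\lambda x}}=\frac{\cosh(\lambda x)-\cos(\omega x)}{\sinh(\lambda x)}.
\end{equation}

\subsection{Estimation of the trend}

The criterion for $(m_1,m_2)$ is $Q^2$. The next statement is Theorem 3.2 of \citet{bss}, supplemented by the uniqueness and the location of the optimal lag.

\begin{thm}\label{thm:trend}
Let $\omega\neq 0$. Then $g$ attains its maximum over $(0,\infty)$ at exactly one point $d^*$, and $\pi/(2|\omega|)<d^*<\pi/|\omega|$. A design is D-optimal for the trend parameter if and only if all its lags equal $d^*$.
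\end{thm}

\subsection{Estimation of damping and frequency}

The criteria for $\lambda$, for $\omega$ and for the pair $(\lambda,\omega)$ are ${\mathcal I}_\lambda$, ${\mathcal I}_\omega$ and ${\mathcal I}_\lambda{\mathcal I}_\omega$, respectively. The following result is Theorem 3.5 of \citet{bss}.

\begin{thm}\label{thm:cov}
For all $\lambda>0$ and $\omega\in{\mathbb R}$ the following hold.
\begin{itemize}
\item[a)] No admissible design maximizes ${\mathcal I}_\lambda$.
\item[b)] A design maximizes ${\mathcal I}_\omega$ if and only if all its lags equal
\[
\frac1\lambda\Big(1+\frac12W\big(-2\e^{-2}\big)\Big)\approx\frac{0.7968}{\lambda},
\]
where $W$ is the principal branch of the Lambert function, that is, the inverse of $w\mapsto w\e^w$ on $[-1,\infty)$.
\item[c)] The equation
\begin{equation}\label{root}
1-d-2d\e^{-2d}-\e^{-4d}=0
\end{equation}
has exactly one positive root $d^\circ\approx0.4930$. A design is D-optimal for $(\lambda,\omega)$ if and only if all its lags equal $d^\circ/\lambda$.
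\end{itemize}
\end{thm}

\subsection{Estimation of all four parameters}

For the full criterion ${\mathcal D}:=Q^2{\mathcal I}_\lambda{\mathcal I}_\omega$, \citet[Section 3.3]{bss} reported numerical evidence that the optimal design is again equidistant. This cannot hold at all frequencies. Under fast rotation the trend calls for very short lags, while the frequency still calls for lags of order $1/\lambda$, and it pays to use both.

\begin{thm}\label{thm:all}
If $n\geq3$ and $|\omega|\geq1000\lambda$, then no equidistant design maximizes ${\mathcal D}$.
\end{thm}

This complement is not used in the other proofs, and we have not tried to optimize the constant.

\section{Application}

In Kolmogorov's model of the Chandler wobble time is measured in years and $f(t)=\e^{2\pi it}$. In this case
\[
|f(t_{j+1})-\e^{-\gamma d_j}f(t_j)|=\big|1-\e^{-(\lambda-i(\omega-2\pi))d_j}\big|,
\]
so Lemma \ref{lem:fim} yields \eqref{g} with $\omega-2\pi$ in place of $\omega$. For $\omega\ne2\pi$, Theorem \ref{thm:trend} therefore shows that the D-optimal design for the annual amplitude $m$ is equidistant. A wobble period of 14 months corresponds to $\omega=12\pi/7$, and the optimal lag then lies between $1.75$ and $3.5$ years, whatever the damping. Theorem \ref{thm:cov} applies unchanged, because ${\mathcal I}_\lambda$ and ${\mathcal I}_\omega$ do not involve $f$.

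\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fim}}

The negative log-density $\log(2\pi v)+|z-\mu|^2/(2v)$ of ${\mathcal N}(\mu,v)$, as a function of $(\re\mu,\im\mu,v)$, has expected gradient zero and expected Hessian $\diag(1/v,1/v,1/v^2)$. If $\mu$ and $v$ depend on real parameters, the chain rule shows that its expected second derivative with respect to parameters $a$ and $b$ is
\begin{equation}\label{onestep}
\frac{\re\big(\partial_a\mu\,\overline{\partial_b\mu}\big)}{v}+\frac{\partial_av\,\partial_bv}{v^2}.
\end{equation}

Put $\rho_j:=\e^{-\gamma d_j}$. By \eqref{step}, given the earlier observations, $Z(t_{j+1})$ has law ${\mathcal N}(\mu_j,v_j)$ with
\[
\mu_j=mf(t_{j+1})+\rho_j\big(Z(t_j)-mf(t_j)\big),\qquad v_j=1-|\rho_j|^2 .
\]
The likelihood is the product of these conditional densities and the density of $Z(t_1)\sim{\mathcal N}(mf(t_1),1)$. Hence the FIM, being the expected Hessian of the negative log-likelihood, is the sum of the expectations of \eqref{onestep} over the $n$ factors.

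The first observation contributes $|f(t_1)|^2\diag(1,1,0,0)$. For the others, with $c_j:=f(t_{j+1})-\rho_jf(t_j)$, the gradients in $(m_1,m_2,\lambda,\omega)$ are
\[
\nabla\mu_j=\big(c_j,\ ic_j,\ -d_j\rho_jY(t_j),\ id_j\rho_jY(t_j)\big),\qquad
\nabla v_j=\big(0,\ 0,\ 2d_j|\rho_j|^2,\ 0\big).
\]
Since $\re(w\,\overline{iw})=0$ for all $w\in{\mathbb C}$ and ${\mathsf E}Y(t_j)=0$, all off-diagonal entries of \eqref{onestep} have mean zero. The first two diagonal entries equal $|c_j|^2/v_j$. As ${\mathsf E}|Y(t_j)|^2=2$, the diagonal entries for $\omega$ and $\lambda$ have means
\[
\frac{2d_j^2|\rho_j|^2}{v_j}=\psi(d_j)\qquad\text{and}\qquad
\psi(d_j)+\frac{4d_j^2|\rho_j|^4}{v_j^2}=\psi(d_j)\,\frac{1+|\rho_j|^2}{1-|\rho_j|^2}=\varphi(d_j),
\]
respectively. \proofend

\subsection{Proof of Theorem \ref{thm:trend}}\label{pf:trend}

As $g$ is even in $\omega$, assume $\omega>0$ and put $p:=\pi/\omega$. For $x>p$, the bound $\cos(\omega x)\geq-1$ gives
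\[
g(x)\leq\coth(\lambda x/2)<\coth(\lambda p/2)=g(p),
\]
so only the interval $(0,p]$ matters. The sign of $g'$ is that of
\[
r(x):=\sinh^2(\lambda x)\,g'(x)=\lambda\cosh(\lambda x)\cos(\omega x)+\omega\sinh(\lambda x)\sin(\omega x)-\lambda ,
\]
and $r'(x)=(\lambda^2+\omega^2)\sinh(\lambda x)\cos(\omega x)$. Thus $r$ increases strictly on $[0,p/2]$ from $r(0)=0$, and then decreases strictly to $r(p)<0$. So on $(0,p]$ it changes sign exactly once, from positive to negative, at some $d^*\in(p/2,p)$. This is the unique maximum point of $g$, and by \eqref{g}, $Q^2$ is maximal exactly when every $d_j$ equals $d^*$. \proofend

\subsection{Proof of Theorem \ref{thm:cov}}\label{pf:cov}

Since $\lambda^2\varphi(x)$ and $\lambda^2\psi(x)$ depend only on $\lambda x$, we may take $\lambda=1$. With $s(x):=(x/\sinh x)^2$ and $h:=\varphi\psi$ we have
\begin{equation}\label{factor}
\varphi(x)=s(x)\frac{1+\e^{-2x}}2,\qquad \psi(x)=s(x)\frac{1-\e^{-2x}}2,\qquad h(x)=s(x)^2\,\frac{1-\e^{-4x}}4 .
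\end{equation}
For $x>0$, the inequality $\sinh x>x$ gives
\[
s(x)<1\qquad\text{and}\qquad(\log s)''(x)=\frac2{\sinh^2x}-\frac2{x^2}<0 .
\]
The factors $1-\e^{-2x}$ and $1-\e^{-4x}$ are positive and concave, so $\psi$ and $h$ are strictly log-concave on $(0,\infty)$. Both tend to zero at $0$ and at $\infty$. Hence each has exactly one critical point, which is its unique maximum point.

\medskip
a) By \eqref{factor}, $\varphi<1$ and $\varphi(x)\to1$ as $x\to0$. So the supremum $n-1$ of ${\mathcal I}_\lambda$ is not attained.

\medskip
b) The sum ${\mathcal I}_\omega$ is maximal exactly when every lag equals the positive zero of
\[
(\log\psi)'(x)=\frac2x-\frac2{1-\e^{-2x}} .
\]
With $w:=2(x-1)$, the equation $x=1-\e^{-2x}$ reads $w\e^w=-2\e^{-2}$. Its real solutions are $-2$ and $W(-2\e^{-2})$, and $x>0$ excludes the first.

\medskip
c) Since
\[
(\log h)'(x)=\frac4x-4\coth x+\frac{4\e^{-4x}}{1-\e^{-4x}}=\frac{4\big(1-x-2x\e^{-2x}-\e^{-4x}\big)}{x\big(1-\e^{-4x}\big)},
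\]
the maximum point $d^\circ$ of $h$ is the only positive root of \eqref{root}. By \eqref{factor} and the log-concavity of $s$, for all $x,y>0$,
\begin{equation}\label{key}
\frac{\varphi(x)\psi(y)+\varphi(y)\psi(x)}2=s(x)s(y)\,\frac{1-\e^{-2(x+y)}}4\leq h\Big(\frac{x+y}2\Big).
\end{equation}
Summing over all ordered pairs of lags gives
\[
{\mathcal I}_\lambda{\mathcal I}_\omega=\sum_{j,k}\varphi(d_j)\psi(d_k)\leq\sum_{j,k}h\Big(\frac{d_j+d_k}2\Big)\leq(n-1)^2h(d^\circ).
\]
The bound is attained when all lags equal $d^\circ$. Conversely, if it is attained, the terms with $j=k$ force $d_j=d^\circ$ for every $j$. \proofend

\subsection{Proof of Theorem \ref{thm:all}}

By rescaling time and by symmetry we may take $\lambda=1$ and $\omega\geq1000$. Put $N:=n-1\geq2$. From \eqref{factor} we have $h(x)\leq\min\{x,1/4\}$. Moreover, $1-\cos u\leq\min\{2,u\}\leq\sqrt{2u}$ for $u\geq0$, so
\[
g(x)=\tanh(x/2)+\frac{1-\cos(\omega x)}{\sinh x}\leq1+\sqrt{2\omega/x}.
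\]
Consequently, every equidistant design, with lag $d$ say, satisfies
\[
\sqrt{\mathcal D}=N\big(1+Ng(d)\big)\sqrt{h(d)}\leq N\Big(\frac{N+1}2+N\sqrt{2\omega}\Big)\leq N^2\big(1+\sqrt{2\omega}\big).
\]
Now take $K:=\lfloor N/2\rfloor$ lags equal to $\pi/\omega$ and the other $N-K$ equal to $1$. Then $Q>K\coth\big(\pi/(2\omega)\big)>2K\omega/\pi$ and ${\mathcal I}_\lambda{\mathcal I}_\omega>(N-K)^2h(1)$. As $K(N-K)\geq2N^2/9$ and $\sqrt{h(1)}>0.358$, this design has
\[
\sqrt{\mathcal D}>\frac{4\sqrt{h(1)}}{9\pi}\,N^2\omega>\frac{N^2\omega}{20}.
\]
Since $\omega/20>1+\sqrt{2\omega}$ for $\omega\geq1000$, it is better than every equidistant design. \proofend

\end{document}
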